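\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,a4wide}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\def\Pp{\mathbf{P}}
\def\R{\mathbf{R}}
\def\G{\mathcal{G}}

\title{On the sharpness of the Descartes estimate for the number of internal equilibria in random evolutionary games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Duong, Tran and Han used Descartes' rule of signs to bound the probability $p_m$ that a $d$-player two-strategy random evolutionary game has exactly $m$ internal equilibria. Their bound assumes only that the payoff differences are independent, positive with probability $\alpha$ and negative otherwise. In this paper, we study how far it can be improved under these assumptions, for fixed $0<\alpha<1$, and find a transition at $m=d/(\log d)^{1+o(1)}$. For $1\le m\le c\,d/\log d$ we construct games that attain the bound up to $o(1)$. For $d(\log\log d)^6/\log d\ll m\le 2\alpha(1-\alpha)(d-1)$ we prove that the supremum of $p_m$ is $d^{-1/2+o(1)}$. If the payoff differences are also symmetrically distributed, we show that $p_m\le C(\log d)^3/\sqrt m$, which is optimal up to the logarithmic factor for $m\le (d-1)/2$. No moment or smoothness assumption is needed.
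\end{abstract}

\section{Introduction}
\subsection{Motivation}
Evolutionary game theory describes how competing strategies spread in a population \cite{HS98}. When little is known about the payoffs it is natural to take them random. The number of internal equilibria, that is, of stationary states in which the strategies coexist, then becomes a random variable \cite{GT10}. In a $d$-player game with two strategies these equilibria correspond to the positive zeros of
\begin{equation}\label{eq:P}
P(y)=\sum_{k=0}^{d-1}\beta_k\binom{d-1}{k}y^k,
\end{equation}
where the $\beta_k$ are differences of payoffs (see Section~\ref{sec:rep}). Let $p_m$ be the probability that $P$ has exactly $m$ positive zeros, counted with multiplicity.

Duong, Tran and Han \cite[Theorem 1.2]{DTH} found an estimate for $p_m$ that uses only the assumption
\begin{equation}\label{eq:H}
\beta_0,\dots,\beta_{d-1}\ \text{are independent},\qquad \Pp(\beta_k>0)=\alpha,\qquad \Pp(\beta_k<0)=1-\alpha.
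\end{equation}
If $V$ is the number of sign changes in $(\beta_0,\dots,\beta_{d-1})$, their estimate is
\begin{equation}\label{eq:DTH}
p_m\le U_m:=\Pp(V\ge m,\ V-m\ \text{even}),
\end{equation}
and they compute $U_m$ explicitly. For example, if $\alpha=\frac12$ and $m\le (d-1)/2$, then $\frac14\le U_m\le\frac12$. Thus \eqref{eq:DTH} allows a game to have one prescribed, very large number of equilibria with constant probability. This raises the following question.
\begin{center}
\textit{For which $m$ can the Descartes estimate \eqref{eq:DTH} be improved, and by how much?}
\end{center}

Descartes' rule itself is optimal for every sign pattern \cite{Gra99}. This does not answer the question, because in that result the magnitudes of the coefficients are chosen after all the signs are known, which independence forbids. For Gaussian games, Can, Duong and Pham obtained the asymptotics of $\log p_0$ \cite{CDP18} and of the expected number of equilibria \cite{CDP20}. For random polynomials, fluctuations of the number of real zeros have been described for particular weights and under moment assumptions, see \cite{Mas74,NV21,AN26}. For arbitrary i.i.d.\ coefficients, S\"oze \cite{Soz1,Soz2} bounded the expected number of real zeros of the Kac polynomial. We are not aware of earlier work on the extremal value of $p_m$ under \eqref{eq:H}.

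\subsection{Summary of main results}
Fix $0<\alpha<1$ and put
\[
\theta=2\alpha(1-\alpha),\qquad \rho=\max\{\alpha,1-\alpha\}.
\]
The letters $c,C$ denote positive constants that depend only on $\alpha$, as do the constants in $O(\cdot)$. Let $p_m^*$ be the supremum of $p_m$ over all $d$-player games satisfying \eqref{eq:H}. Let $\bar U_m=\theta$ for odd $m$ and $\bar U_m=1-\theta$ for even $m$. Since $V$ is odd exactly when $\beta_0\beta_{d-1}<0$, we have
\[
p_m^*\le U_m\le\bar U_m .
\]
Our first result shows that no asymptotic improvement is possible until $m$ is of order $d/\log d$. The games that we construct depend on $d$ and $m$.

\begin{theorem}[Games that attain the Descartes estimate]\label{th:1}
Let $1\le m\le d-2$.
\begin{enumerate}[(a)]
\item We have $p_m^*\ge \bar U_m-m\rho^{\lfloor (d-2)/m\rfloor}$. In particular,
\[
p_m^*=U_m-O(1/\log d)\qquad\text{for}\quad m\le \frac{d\log(1/\rho)}{\log d}.
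\]
\item If $m$ is odd, there are i.i.d.\ coefficients satisfying \eqref{eq:H} with $p_m\ge\bar U_m-Cm\,d^{-2/(m+1)}$. The error tends to zero as $d\to\infty$, uniformly for $m+1\le 2\log d/\log\log d$.
\end{enumerate}
\end{theorem}

Our second and main result shows that, shortly beyond $d/\log d$, every game has a much smaller value of $p_m$.

\begin{theorem}[The largest probability of $m$ internal equilibria]\label{th:2}
For $d\ge16$ and $1\le m\le\theta(d-1)$,
\begin{equation}\label{eq:main}
c\min\Big\{1,\ \frac{e^{c\,d/m}}{\sqrt d}\Big\}\ \le\ p_m^*\ \le\ \frac{1}{\sqrt d}\exp\Big(C\,\frac dm\,(\log\log d)^6\Big).
\end{equation}
The upper bound holds for all $1\le m\le d-1$. In particular, $p_m^*=d^{-1/2+o(1)}$ if $m\le\theta(d-1)$ and $m\log d/(d(\log\log d)^6)\to\infty$.
\end{theorem}

For $\alpha=\frac12$ and fixed $\delta>0$, these theorems and the elementary Remark~\ref{rem:top} give the following picture.
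\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c|c}
range of $m$ & estimate $U_m$ & best possible estimate $p_m^*$\\ \hline
$1\le m\le d/\log_2d$ & $\frac12-o(1)$ & $\frac12-o(1)$\\
$d(\log\log d)^6/\log d\ll m\le (d-1)/2$ & between $\frac14$ and $\frac12$ & $d^{-1/2+o(1)}$\\
$m\ge(\frac12+\delta)(d-1)$ & of order $2^{-d}\binom{d-1}m$ & of order $2^{-d}\binom{d-1}m$
\end{tabular}
\end{center}

The transition comes from runs of equal signs, the longest of which has length of order $\log d$. If each equilibrium can be assigned more coefficients than this, the equilibria can be made insensitive to the signs. The harder part is the converse. A long run destroys equilibria, and we must show that no choice of distributions can make the same number of equilibria reappear elsewhere.

The condition $\alpha=\frac12$ says that each $\beta_k$ has median zero, and \eqref{eq:DTH} does not distinguish this from symmetry. Our last result shows that the two cases behave very differently.

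\begin{theorem}[Symmetrically distributed payoff differences]\label{th:3}
If the $\beta_k$ are independent, almost surely nonzero and symmetrically distributed about $0$, then
\[
p_m\le \frac{C(\log d)^3}{\sqrt m}\qquad\text{for}\quad 1\le m\le d-1 .
\]
For each $1\le m\le(d-1)/2$ there is such a game with $p_m\ge c/\sqrt m$.
\end{theorem}

Several ingredients have precedents. Prescribing zeros by making single terms dominant is classical, see \cite{Gra99}, and convex hulls of random coefficients were used in this way by Kabluchko and Zaporozhets \cite{KZ13}. Counting zeros by means of the maximal term, a Tur\'an-type inequality and Jensen's formula follows \cite{Soz1}. Excluding double zeros through the randomness of small terms is an idea used by Michelen and Yakir \cite{MY25} for power series with i.i.d.\ coefficients. We need a quantitative version for arbitrary magnitudes, which we prove by a counting argument.

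\subsection{Organisation of the paper}
Section~\ref{sec:rep} recalls the model. Section~\ref{sec:ex} contains the constructions, which prove Theorem~\ref{th:1} and the other lower bounds. In Section~\ref{sec:poly} we study the positive zeros of a general random polynomial. In Section~\ref{sec:univ} we apply these results to prove the upper bounds, first in the symmetric case and then in general. Section~\ref{sec:disc} lists what remains open.

\section{Replicator dynamics}\label{sec:rep}
In an infinite population, let $x$ and $1-x$ be the frequencies of strategies A and B. Groups of $d$ players are formed at random. A player who meets $k$ co-players of type A receives $a_k$ when using A and $b_k$ when using B. With $\beta_k=a_k-b_k$, the replicator equation is \cite{HS98,GT10}
\[
\dot x=x(1-x)\sum_{k=0}^{d-1}\beta_k\binom{d-1}kx^k(1-x)^{d-1-k}.
\]
The substitution $y=x/(1-x)$ maps its equilibria in $(0,1)$ to the positive zeros of \eqref{eq:P}. We denote their number by $N$. By Descartes' rule, $V-N$ is even and nonnegative, which gives \eqref{eq:DTH}.

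Multiplicities play no role when the $\beta_k$ have densities. Our examples take finitely many values and have only simple positive zeros, so their atoms can be replaced by narrow densities without changing $p_m$. If all payoffs $a_k,b_k$ are i.i.d.\ with a continuous distribution, then the $\beta_k$ are symmetric and Theorem~\ref{th:3} applies. The examples for Theorem~\ref{th:1} use asymmetric distributions.

\section{Concrete examples and lower bounds}\label{sec:ex}
In this section $n=d-1$.

\subsection{Independent coefficients}
Let $A_+,A_-\subset\{0,\dots,n\}$ both contain $0$ and $n$. Call $\beta_k$ \emph{active} if $\beta_k>0$ and $k\in A_+$, or if $\beta_k<0$ and $k\in A_-$.

\begin{lemma}\label{lem:active}
There is a game satisfying \eqref{eq:H} in which $N$ is always the number of sign changes among the active coefficients. If $A_+=A_-$ and $\alpha=\frac12$, its coefficients are symmetric.
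\end{lemma}
\begin{proof}
Choose the signs independently. Set $\binom nk|\beta_k|=4^{-k^2}$ if $\beta_k$ is active, and $\binom nk|\beta_k|=\varepsilon$ otherwise. First let $\varepsilon=0$. At $y=16^k$, an active term of degree $k$ exceeds the sum of the absolute values of the other terms, because $2\sum_{i\ge1}4^{-i^2}<1$. So each sign change among the active coefficients gives a different positive zero. By Descartes' rule there are no others, and all are simple. The extreme coefficients are nonzero and there are finitely many sign patterns, so the same holds for small $\varepsilon>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:1}(a)]
Take $m$ consecutive blocks of $b=\lfloor(d-2)/m\rfloor$ indices in $\{1,\dots,n-1\}$, and put them alternately in $A_+$ and in $A_-$. The remaining interior indices belong to neither set. With probability at least $1-m\rho^b$, every block has an active coefficient. The blocks then give $m-1$ sign changes, and $\beta_0,\beta_n$ add at most one each. In that event $N=m$ if and only if $V-m$ is even, so $p_m\ge\bar U_m-m\rho^b$. For the last assertion, $b\ge d/m-3$ gives $m\rho^b\le\rho^{-3}m/d$ in the stated range.
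\end{proof}

\begin{proof}[Proof of the lower bounds in Theorems~\ref{th:2} and~\ref{th:3}]
In an infinite sequence of independent signs, indexed from $0$, let $\tau$ be the position of the $m$th sign change. Given the first sign, $\tau$ is a sum of $m$ independent geometric variables whose means alternate between $1/\alpha$ and $1/(1-\alpha)$. Its mean is $m/\theta+O(1)$. By the central limit theorem, $\Pp(m/\theta-\sqrt m\le\tau\le m/\theta)\ge c$ for large $m$. Hence some $s\le m/\theta\le n$ satisfies $\Pp(\tau=s)\ge c/\sqrt m$. For bounded $m$ this holds with $s=m$. Lemma~\ref{lem:active} with $A_\pm=\{0,\dots,s-1\}\cup\{n\}$ gives $p_m\ge c/\sqrt m$. This proves the lower bound in Theorem~\ref{th:3}, and that in \eqref{eq:main} when $d/m$ is bounded.

We may therefore assume that $b=\lfloor(d-2)/(3m)\rfloor$ satisfies $\rho^b\le\frac1{10}$. Consider a negative sign followed by infinitely many blocks of length $b$, of types $A_+,A_-,A_+,\dots$. The $m$th sign change among the active coefficients occurs in block number
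\[
\tau=m+2(G_1+\dots+G_m),
\]
where $G_i$ counts the blocks of the required type that are passed over because they have no active coefficient. The $G_i$ are independent and geometric, with $\Pp(G_i\ge1)\le\rho^b$. Thus $\tau$ has mean at most $11m/9$ and variance at most $5m\rho^b$. By Chebyshev's inequality, some $s\le3m$ satisfies $\Pp(\tau=s)\ge c(1+m\rho^b)^{-1/2}$.

Apply Lemma~\ref{lem:active} with the first $s$ blocks. If $\tau=s$, $\beta_0<0$ and $\beta_n$ has the sign of the type of block $s$, then $N=m$. Hence $p_m^*\ge c(1+m\rho^b)^{-1/2}$, which implies the lower bound in \eqref{eq:main}.
\end{proof}

\begin{remark}\label{rem:top}
Taking $A_\pm=\{0,\dots,n\}$ gives $p_m^*\ge\Pp(V=m)$. For $\alpha=\frac12$ we have $\Pp(V=j)=2^{-n}\binom nj$, and for $j\ge(\frac12+\delta)n$ consecutive terms have ratio at most $(1-2\delta)/(1+2\delta)$. So for $m\ge(\frac12+\delta)n$ the estimate \eqref{eq:DTH} is sharp up to a factor depending on $\delta$.
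\end{remark}

\subsection{Identically distributed coefficients}
\begin{proof}[Proof of Theorem~\ref{th:1}(b)]
Write $m=2J-1$ and $\varepsilon=d^{-1/J}$. We may assume that $m\varepsilon$ is smaller than a suitable constant. Give each index an independent \emph{level} $j\in\{0,\dots,J\}$, and let the coefficient at level $j$ be $(-1)^{j+1}\exp(-Td^{-j})$, where $T$ is large. Level $j\ge2$ has probability $\varepsilon^{j-1}$. Levels $0$ and $1$ share the remaining mass so that \eqref{eq:H} holds. Then level $1$ has probability at least $\alpha/2$.

Call an index a \emph{record} if its level exceeds all levels to its left, or all levels to its right. Consider the upper boundary of the convex hull of the points $(k,-d^{-j(k)})$, where $j(k)$ is the level of $k$. If $0<k<n$ is a record from the left, of level $j$, then every chord arriving at its point from the left has slope greater than $d^{-j}$, and every chord leaving to the right has slope less than $d^{-j}$. Records from the right are treated in the same way, so every record is a vertex. Conversely, each of the points that lies on a non-horizontal edge is a record. Such an edge therefore contains only its two endpoints.

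For an edge of slope $\kappa$, substitute $y=e^{-\kappa T}z$ in $P$, normalise and let $T\to\infty$. The limit consists of the terms on that edge. By Hurwitz's theorem, the nonzero roots of these limits account for all $n$ roots of $P$. A non-horizontal edge gives a binomial, which has one simple positive zero if its signs differ and none otherwise. The horizontal edge, if there is one, has coefficients of one sign. So, for large $T$, the number $N$ equals the number of sign changes among the records.

Level $J$ is absent with probability at most $\exp(-\alpha/(2\varepsilon))\le C\varepsilon$. For $1\le j<J$, reading from either end, the first level that is at least $j$ exceeds $j$ with probability at most $C\varepsilon$. Outside an event of probability $Cm\varepsilon$, the records from each end therefore have levels $1,2,\dots,J$, possibly preceded by $0$. Then
\[
N=2(J-1)+\mathbf 1_{\{\beta_0<0\}}+\mathbf 1_{\{\beta_n<0\}},
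\]
and so $p_m\ge\theta-Cm\varepsilon$. If $m+1\le2\log d/\log\log d$, then $m\varepsilon\le2/\log\log d$.
\end{proof}

\section{The positive zeros of a general random polynomial}\label{sec:poly}
In this section $d$ is larger than a constant depending on $\alpha$, and $L=\log d$. We put $y=e^t$. A \emph{random sum of order $d$} is a function
\[
f(t)=\sum_{k\in K}X_ke^{kt},
\]
where $K$ is a nonempty interval in $\{0,\dots,d-1\}$ and the $X_k$ are independent, with $X_k=x_k^+$ with probability $\alpha$ and $X_k=-x_k^-$ otherwise. The numbers $x_k^\pm>0$ are arbitrary. Any prescribed values of $s$ coefficients have probability between $(1-\rho)^s$ and $\rho^s$. A \emph{sub-sum} is the sum over a subinterval of $K$. We write $N(f;I)$ for the number of zeros in $I$, and $N(f)=N(f;\R)$. Set
\[
v_k(t)=|X_k|e^{kt},\qquad w_k(t)=(x_k^++x_k^-)e^{kt},\qquad M=\max_kv_k,\qquad [f]=|f|+|f'|/d .
\]
The functions $w_k$ are deterministic, $v_k\le w_k$, and changing $X_k$ changes $f$ by $\pm w_k$.

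\subsection{The maximal term}
If $v_k$ is maximal at $t$ and $v_l$ is maximal at $t'>t$, then $k\le l$. So for an interval $A$ of indices,
\[
T_A=\{t:\ v_k(t)=M(t)\ \text{for some}\ k\in A\}
\]
is a closed interval, possibly empty. At its interior points all maximal indices belong to $A$.

A \emph{ladder} of length $r$ consists of times $t_1<\dots<t_r$ and indices $k_1<\dots<k_r$ such that $v_{k_i}(t_i)=M(t_i)$ and $v_{k_j}(t_i)\le d^{-4}M(t_i)$ for $|i-j|=1$. It is also a ladder for each sub-sum that contains its indices. Since $v_l/v_k$ is increasing for $l>k$,
\begin{equation}\label{eq:ladder}
v_k(t)\le v_{k_i}(t)\quad(k\ge k_i)\qquad\text{and}\qquad v_{k_{i+1}}(t)\le d^{-4}v_{k_i}(t)\qquad\text{for all }t\le t_i .
\end{equation}
The mirror inequalities hold for $t\ge t_i$.

We single out one ladder. The sets $J_k=\{v_k>d^{-4}M\}$ are open intervals that cover $\R$. Let $t_1$ be the largest right endpoint of those that are unbounded to the left. Let $t_{i+1}$ be the largest right endpoint of those that contain $t_i$, and stop when $t_{r+1}=+\infty$. Let $k_i$ be the least maximal index at $t_i$. No $J_k$ contains both $t_i$ and $t_{i+1}$, so this is a ladder, which we call the \emph{full ladder}. Its times divide $\R$ into $r+1$ closed \emph{cells}. For each cell there is an index $k$ with $v_k\ge d^{-4}M$ throughout the cell.

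\subsection{Properties of a typical realisation}
We use Jensen's inequality in the following form (see, e.g., \cite[Section 3.1]{NV21}). Let $g\not\equiv0$ be entire, and let $B_1$ and $B_2$ be the maxima of $|g|$ on concentric discs of radii $r_1<r_2$. Then the number of zeros of $g$ in the smaller disc is at most
\begin{equation}\label{eq:jensen}
\log(B_2/B_1)\Big/\log\frac{r_1^2+r_2^2}{2r_1r_2}.
\end{equation}

\begin{lemma}\label{lem:small}
Let $s\ge1$ be an integer and $t_0\in\R$. Fix the values of some coefficients, at most $s$ of these values being negative. With probability at least $1-\rho^s$ over the other coefficients,
\begin{equation}\label{eq:small}
\|f\|:=\max_{|z-t_0|\le d^{-2}}|f(z)|\ \ge\ d^{-23s}M(t_0).
\end{equation}
In that event $f$ has at most $30s$ zeros in this disc.
\end{lemma}
\begin{proof}
Let $g(z)=\sum_{k=0}^{d-1}c_ke^{k(z-t_0)}$ have real coefficients, $p$ of them negative. The polynomial $\phi(x)=\prod_{k:\,c_k<0}(4(x-k)^2-1)$ satisfies $\phi(j)c_j\ge|c_j|$ for every $j$. Cauchy's estimate gives $|g^{(i)}(t_0)|\le(2d^3)^i\|g\|$ for $i\le2d$. Therefore
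\begin{equation}\label{eq:turan}
\max_j|c_j|\le\sum_j\phi(j)c_j=\big(\phi(\partial_z)g\big)(t_0)\le d^{7p}\|g\|.
\end{equation}
If fewer than $s$ coefficients are free, this already proves \eqref{eq:small}.

Otherwise let $S$ consist of the $s$ free indices with the largest $w_k(t_0)$, and let $\omega=\min_{k\in S}w_k(t_0)$. Condition on the coefficients outside $S$. By \eqref{eq:turan}, two different assignments on $S$ give functions at distance at least $d^{-7s}\omega$. So at most one assignment violates $\omega\le2d^{7s}\|f\|$, and it has probability at most $\rho^s$. Now obtain $g$ from $f$ by deleting the free terms outside $S$. Then $g$ has at most $2s$ negative coefficients and $\|f-g\|\le2d\omega$. Apart from the exceptional assignment, \eqref{eq:turan} gives
\[
M(t_0)\le\omega+d^{14s}(\|f\|+2d\omega)\le d^{23s}\|f\|.
\]
Finally, $|f(z)|\le e\,dM(t_0)$ for $|z-t_0|\le1/d$, so the last assertion follows from \eqref{eq:jensen}.
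\end{proof}

A \emph{planting} of a realisation $f$ is a realisation $\tilde f$ that agrees with $f$ outside some interval of indices and has at most $2q$ negative coefficients inside it, where
\[
q=\lceil20L/\log(1/\rho)\rceil,\qquad\text{so that}\quad\rho^q\le d^{-20}.
\]
The interval may be empty, so $f$ is a planting of itself. Quantities attached to $\tilde f$ carry a tilde.

\begin{proposition}\label{prop:reg}
There are positive integers $H=O(L^2)$ and $Z=O(L^4)$, depending only on $d$ and $\alpha$, with $H\ge q$, such that every random sum of order $d$ has the following properties with probability at least $1-d^{-10}$.
\begin{enumerate}[(R1)]
\item For every $t$, fewer than $q$ indices satisfy $w_k(t)>2M(t)$.
\item For every planting $\tilde f$ and every $k$, the set $\{\tilde v_k\ge d^{-5}\tilde M\}$ contains at most $Z$ zeros of $\tilde f$.
\item For every ladder of length $H$, we have $[f]\ge d^3v_{k_H}$ on $(-\infty,t_1]$ and $[f]\ge d^3v_{k_1}$ on $[t_H,\infty)$.
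\end{enumerate}
\end{proposition}
\begin{proof}
There are at most $2d^2$ times at which two of the functions $x_k^\pm e^{kt}$ with different $k$ coincide. If $t$ is at distance more than $2$ from all of them and $v_k$ is maximal at $t$, then $v_j(t)\le e^{-2|j-k|}v_k(t)$ for all $j$, and so $|f(t)|\ge M(t)/2$. We cover the remaining times by at most $d^5$ deterministic intervals of length $d^{-2}$, called \emph{short intervals}. They contain all real zeros of all realisations.

\smallskip
\noindent\emph{Property (R1).} As $t$ varies, the set of $q$ indices with the largest $w_k(t)$ can be chosen from a deterministic list of at most $d^2$ sets. If (R1) fails, all members of one of these sets have $v_k<w_k/2$. For each index this has probability at most $\rho$. So (R1) fails with probability at most $d^2\rho^q$.

\smallskip
\noindent\emph{Property (R2).} There are at most $d^{2+4q}$ choices of an interval and of values on it with at most $2q$ negative signs. Apply Lemma~\ref{lem:small} with $s=q^2$ to each choice, at the midpoint of each short interval. Except with probability $d^{7-16q}$, inequality \eqref{eq:small} holds for all plantings at all midpoints. Assume this, fix a planting and drop the tildes.

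Let $J$ be the interval $\{v_k\ge d^{-5}M\}$, and let $g(z)=f(z)/(|X_k|e^{kz})$. Then $|g(z)|\le d^7$ when $\operatorname{Re}z$ is within $1/d$ of $J$. If $[t-7L,t+7L]\subset J$, then $v_j(t)\le d^{-2}v_k(t)$ for $j\ne k$, and so $f(t)\ne0$. Thus for a zero $t\in J$ the number $\delta=\operatorname{dist}(t,\partial J)+1/d$ lies in $[1/d,8L]$.

On the disc of radius $\delta$ about such a zero we have $|g|\le d^7$. Since $t$ lies in a short interval, \eqref{eq:small} gives $|g|\ge\frac12d^{-23s}$ somewhere in the disc of radius $\delta/2$. By \eqref{eq:jensen}, this smaller disc contains $O(sL)$ zeros. Grouping the zeros by the nearer endpoint of $J$ and the dyadic size of $\delta$, we can cover them by $O(L)$ such discs. Hence $J$ contains $O(sL^2)=O(L^4)$ zeros.

\smallskip
\noindent\emph{Near double zeros.} Put $R=62q$ and choose an integer $D=O(L)$ with $2^R\rho^D\le\rho^q$. Fix a short interval $I$ with midpoint $t_0$. Let $\omega_1$ be the largest of the numbers $w_k(t_0)$, and let $\omega_{i+1}$ be the largest of them that does not exceed $\omega_i/d$. We claim that if this deterministic chain has at least $D$ members, then
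\begin{equation}\label{eq:double}
\Pp\Big(\min_I\,[f]\le\omega_D/2\Big)\le3\rho^q .
\end{equation}

Fix all coefficients except the $D$ that correspond to $\omega_1,\dots,\omega_D$. Write $f_\eta$ for the function given by a sign pattern $\eta\in\{+,-\}^D$ on these, and call $\eta$ \emph{bad} if $\min_I[f_\eta]\le\omega_D/2$. Call $i$ a \emph{fork} of $\eta$ if some bad pattern first differs from $\eta$ at position $i$. The bad patterns are the leaves of a binary tree, and the forks of a leaf are the branching points on its path from the root. So at most $2^R$ bad patterns have fewer than $R$ forks. Together they have probability at most $2^R\rho^D\le\rho^q$.

Suppose next that $\eta$ has at least $R$ forks. If $\eta'$ first differs from $\eta$ at $i$, then on $I$
\[
|f_\eta-f_{\eta'}|=(1+O(1/d))\,\omega_i,\qquad|f_\eta'-f_{\eta'}'|\le(1+O(1/d))\,d\omega_i .
\]
Each fork $i$ therefore gives a point of $I$ at which $\omega_i/3\le|f_\eta|\le2\omega_i$ and $|f'_\eta|\le2d\omega_i\le6d|f_\eta|$. The values of $|f_\eta|$ at any two of these points differ by a factor of at least $d/6$. Between two of them, either $f_\eta$ vanishes or, by the mean value theorem, $|f_\eta'/f_\eta|\ge d^2$ somewhere. It follows that
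\[
(7df_\eta+f'_\eta)(7df_\eta-f_\eta')
\]
has at least $R-1>60q$ zeros in $I$. But $7df\pm f'=\sum_k(7d\pm k)X_ke^{kt}$ are themselves random sums of order $d$. By Lemma~\ref{lem:small} with $s=q$, this event has unconditional probability at most $2\rho^q$. This proves \eqref{eq:double}.

\smallskip
\noindent\emph{Property (R3).} Assume (R1), and assume that the event in \eqref{eq:double} occurs for no short interval. Put $H=Dq+1$, take a ladder of length $H$, and let $t\le t_1$. For $1\le i\le D$, apply (R1) at time $t_{(i-1)q+1}$. One of the $q$ indices $k_{(i-1)q+1},\dots,k_{iq}$, say $j_i$, has $w_{j_i}\le2M$ at that time. Together with \eqref{eq:ladder} this gives
\[
v_{k_{iq}}(t)\le w_{j_i}(t)\le2v_{k_{(i-1)q+1}}(t).
\]
Hence $w_{j_{i+1}}(t)\le2d^{-4}w_{j_i}(t)$ and $w_{j_D}(t)\ge d^4v_{k_H}(t)$.

If $t$ lies in a short interval with midpoint $t_0$, induction on $i$ shows that its chain has at least $D$ members and that $\omega_i\ge w_{j_i}(t_0)$. So $[f](t)>\omega_D/2\ge w_{j_D}(t)/4\ge d^3v_{k_H}(t)$. If $t$ lies in no short interval, then $|f(t)|\ge M(t)/2\ge d^3v_{k_H}(t)$. For $t\ge t_H$ we read the ladder backwards and use the same chains.

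The total probability of failure is at most $d^2\rho^q+d^{7-16q}+3d^5\rho^q\le d^{-10}$.
\end{proof}

We call a realisation \emph{regular} if it satisfies (R1)--(R3). By (R2), each cell of a regular $f$ contains at most $Z$ zeros. Consequently, if an interval $A$ contains $p$ indices of the full ladder, then
\begin{equation}\label{eq:TA}
N(f;T_A)\le(p+1)Z .
\end{equation}

\subsection{Adding up zeros and removing zeros}
The next three lemmas are deterministic.

\begin{lemma}\label{lem:stab}
Let $f,g$ be real analytic, with $[g]<[f]$ on a compact interval $I$. Then $N(f;I)$ and $N(f+g;I)$ differ by at most $2$. They are equal if no function $f+sg$, $0\le s\le1$, vanishes at an endpoint of $I$.
\end{lemma}
\begin{proof}
We have $[f+sg]>0$ on $I$, so the zeros are simple and move continuously with $s$. Their number changes only when a zero passes an endpoint. The value at an endpoint is affine in $s$, so this happens at most once at each endpoint.
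\end{proof}

A long ladder separates the terms on its two sides exactly.

\begin{lemma}\label{lem:glue}
Write $f=g_-+u+g_+$, where $u$ is a sub-sum and $g_-,g_+$ collect the lower and the higher terms, if any. Suppose that $f$ and $u$ are regular, and that $u$ contains all indices of a ladder of $f$ of length $2H$. Then
\[
N(f)=N(g_-+u)+N(u+g_+)-N(u).
\]
\end{lemma}
\begin{proof}
Let $v=\max\{v_{k_1},v_{k_{2H}}\}$. On $[t_H,t_{H+1}]$ we have $[u]\ge d^3v$ by (R3), and $|g_-|+|g_+|\le dv$ by \eqref{eq:ladder}. By the definition of a ladder, this interval contains an interval $I$ of length $1/d$. On $I$ the function $v$ lies between its minimum $v_*$ and $ev_*$. If $|u|\le dv$ held throughout $I$, then $|u'|\ge d(d^3-d)v_*$ on $I$. So $u$ would change by at least $(d^3-d)v_*>2edv_*$, a contradiction. Hence there is a $\tau\in I$ with $|u(\tau)|>|g_-(\tau)|+|g_+(\tau)|$.

On $(-\infty,\tau]$ we have $[g_+]\le2dv_{k_{2H}}$, while $[f]$ and $[u]$ are at least $d^3v_{k_{2H}}$. For $0\le s\le1$, the functions $f-sg_+$ and $u+sg_+$ vanish neither at $\tau$ nor near $-\infty$. By Lemma~\ref{lem:stab}, on this half-line $g_-+u$ has as many zeros as $f$, and $u+g_+$ has as many as $u$. In the same way, on $[\tau,\infty)$ the function $u+g_+$ has as many zeros as $f$, and $g_-+u$ has as many as $u$. Adding the four equalities proves the lemma.
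\end{proof}

We now show that the zeros destroyed by a run of positive signs cannot all reappear elsewhere. Only the original realisation is assumed to be regular. This matters because the modified one may be very unlikely.

\begin{lemma}\label{lem:run}
Let $f$ be regular, and let $W$ be an interval of indices with $N(f;T_W)\ge10HZ$. Then some realisation $\tilde f$ that agrees with $f$ outside $W$ has $N(\tilde f)<N(f)$.
\end{lemma}
\begin{proof}
At least $10H-1$ times of the full ladder lie in $T_W$. Denote all of them by $t_{i-H},\dots,t_{j+H}$, so that $i<j$ and $k_i,k_j\in W$. Let $\Omega=[t_{i-H},t_{j+H}]$. Two cells cover $T_W\setminus\Omega$, so $N(f;\Omega)\ge(10H-2)Z$.

Call an index $k$ with $k_i<k<k_j$ \emph{exceptional} if $w_k>2M$ at $t_i$ or at $t_j$. Obtain $\tilde f$ by setting $X_k=x_k^+$ for every non-exceptional $k$ with $k_i<k<k_j$. By (R1) there are at most $2q$ exceptional indices, so $\tilde f$ is a planting of $f$.

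For $t\ge t_j$, every changed index has $w_k(t)\le2v_{k_j}(t)$. By (R3), $[\tilde f-f]\le4dv_{k_j}<[f]$ on $[t_{j+H},\infty)$. Likewise $[\tilde f-f]<[f]$ on $(-\infty,t_{i-H}]$. We apply Lemma~\ref{lem:stab} to large compact parts of these half-lines. Allowing for simple zeros at the two endpoints of $\Omega$, we get
\begin{equation}\label{eq:outside}
N(\tilde f)-N(f)\le N(\tilde f;\Omega)-N(f;\Omega)+6 .
\end{equation}

Let $t\in\Omega$ be a zero of $\tilde f$. Some negative term, with index $l$, satisfies $\tilde v_l(t)\ge\tilde M(t)/d$. Either $l$ is exceptional, or $l\ge k_j$, or $l\le k_i$. Suppose that $l\ge k_j$. If $t\le t_j$, then $v_l(t)\le v_{k_j}(t)$. Otherwise $t$ lies in one of the $H$ cells between $t_j$ and $t_{j+H}$, and $v_l(t)\le M(t)\le d^4v_k(t)$ for an index $k$ that depends only on the cell. We may take $k\ge k_j$, because $v_{k_j}$ dominates the lower terms on that cell. The terms with index at least $k_j$ are unchanged. The case $l\le k_i$ is symmetric.

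We conclude that $\tilde v_k(t)\ge d^{-5}\tilde M(t)$ for some $k$ in a fixed set of at most $2q+2H+2$ indices. By (R2), $N(\tilde f;\Omega)\le(4H+2)Z$. So the right-hand side of \eqref{eq:outside} is negative.
\end{proof}

\section{Universal estimates for $p_m$}\label{sec:univ}
Under \eqref{eq:H} we can generate $\beta_k$ by sampling a positive and a negative value from its two conditional distributions, and then choosing between them by an independent sign. Conditionally on the sampled values, $f(t)=P(e^t)$ is a random sum of order $d$. In the symmetric case we condition on the $|\beta_k|$ instead, and get $x_k^+=x_k^-$. It therefore suffices to bound $\Pp(N(f)=m)$ for random sums. By increasing $C$ we may assume that $d$ is large.

Let $\G$ be the event that all sub-sums of $f$, including $f$, are regular as sums of order $d$. By Proposition~\ref{prop:reg}, $\Pp(\G^c)\le d^{-8}$. We use the Kolmogorov--Rogozin inequality \cite{Ess68}: for independent integer-valued random variables $Y_i$,
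\begin{equation}\label{eq:KR}
\max_y\Pp\Big(\sum_iY_i=y\Big)\le C\Big(\sum_i\big(1-\max_y\Pp(Y_i=y)\big)\Big)^{-1/2}.
\end{equation}

\subsection{The symmetric case}
\begin{proof}[Proof of the upper bound in Theorem~\ref{th:3}]
Since $HZ=O(L^6)$, we may assume that $m\ge10HZ$. The functions $v_k$ are now deterministic, and so is the full ladder. Let $r$ be its length. If $m>(r+1)Z$, then $N(f)=m$ is impossible on $\G$, and we are done. Otherwise $R=\lfloor r/(2H)\rfloor$ satisfies $R-1\ge m/(10HZ)$.

Write $f=u_1+\dots+u_R$ with consecutive sub-sums, each containing at least $2H$ indices of the full ladder. On $\G$, repeated use of Lemma~\ref{lem:glue} gives
\[
N(f)=Y:=\sum_{i=1}^{R-1}N(u_i+u_{i+1})-\sum_{i=2}^{R-1}N(u_i).
\]
Replacing each $u_i$ by $\sigma_iu_i$, with independent fair signs $\sigma_i$, does not change the distribution of $Y$. Condition on the $u_i$. The second sum is then fixed, and the variables $N(u_i+\sigma_i\sigma_{i+1}u_{i+1})$ are independent. By Descartes' rule each of them takes two values of different parity, with probability $\frac12$ each. So \eqref{eq:KR} gives
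\[
\Pp(N(f)=m)\le C(R-1)^{-1/2}+d^{-8}\le CL^3/\sqrt m.\qedhere
\]
\end{proof}

\subsection{The general case}
Without symmetry we cannot reverse the sign of a sub-sum, and the ladders are random. We use Section~\ref{sec:poly} at two scales. At order $d$ it splits $N(f)$ into independent local contributions. At order $(\log d)^{12}$ it shows that many of these contributions are not constant.

\begin{proof}[Proof of the upper bound in Theorem~\ref{th:2}]
We may assume that $m>d/L$, since otherwise the bound exceeds $1$. Let $q,H,Z$ be the parameters for order $d$, and let $H',Z'$ be those for order $d'=\lceil L^{12}\rceil$. Put
\[
z=10H'Z'+2,\qquad b=\lceil4zd/m\rceil,\qquad h=b\lceil L^9\rceil,\qquad \nu=2h/b+2 .
\]
Then $z=O((\log\log d)^6)$, $b\le L^2$, $\nu=O(L^9)$ and $2h+b\le d'$.

Divide the indices into consecutive \emph{blocks} of length $b$, the last one possibly shorter. For a block $W$, let $W^+$ be the set of indices within distance $h$ of $W$, and let $F_W$ be the sub-sum over $W^+$. Sort the blocks into $\nu$ \emph{classes} according to their position modulo $\nu$. Within a class the sets $W^+$ are disjoint.

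Call $W$ \emph{shielded} if both of the following hold.
\begin{enumerate}[(i)]
\item There is a ladder of $f$ of length $2H$, with indices in $W^+$ to the right of $W$, at whose first time $t^+$ we have $w_k(t^+)\le M(t^+)$ for all $k\in W$.
\item There is a ladder of $f$ of length $2H$, with indices in $W^+$ to the left of $W$, at whose last time $t^-$ we have $w_k(t^-)\le M(t^-)$ for all $k\in W$.
\end{enumerate}
Call $W$ \emph{flexible} if it is shielded and $N(F_W)$ can be changed by changing only coefficients in $W$.

\smallskip
\noindent\emph{Step 1: a partition into subcubes.} Fix a class, and let $W$ be a shielded block in it. On $[t^+,\infty)$, every possible value of a term in $W$ is dominated by the first term of the ladder in (i). So changing coefficients in $W$ does not change $M$ on $[t^+,\infty)$, and likewise not on $(-\infty,t^-]$. The ladders that shield $W$, or any other block of the class, have their times in these half-lines and their indices outside $W$. All these blocks therefore remain shielded. Since $W$ remains shielded, the same argument applies to the reverse change. Hence the set of shielded blocks of the class does not change.

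It follows that the set of realisations is partitioned into subcubes $Q$. On each subcube the coefficients in the shielded blocks of the class are free, and all others are fixed. Conditionally on $Q$, the variables $Y_W=N(F_W)$ for the free blocks are independent, and the set of flexible blocks of the class is fixed.

\smallskip
\noindent\emph{Step 2: the estimate on a subcube.} Let $W$ be a free block. Let $f_-,f_+$ be the sums of all terms below and above $W$, and let $u_-,u_+$ be their parts in $W^+$. On $\G$, two applications of Lemma~\ref{lem:glue} give
\[
N(f)=Y_W+N(f_-)-N(u_-)+N(f_+)-N(u_+).
\]
Thus $\Delta=N(f)-\sum_{W\text{ free}}Y_W$ has the same value at two points of $Q\cap\G$ that differ in only one block.

Take two independent samples from the conditional distribution on $Q$, and pass from one to the other one block at a time. Every intermediate point has the same conditional distribution. So the two values of $\Delta$ differ with probability at most $(d+1)\Pp(\G^c\mid Q)$. Fixing the second sample suitably, we find a constant $\Delta_Q$ with
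\[
\Pp(\Delta\ne\Delta_Q\mid Q)\le(d+1)\Pp(\G^c\mid Q).
\]

A flexible block satisfies $1-\max_y\Pp(Y_W=y\mid Q)\ge(1-\rho)^b$. We apply \eqref{eq:KR} on each $Q$, average over $Q$ and sum over the classes. If $\mathcal F$ is the event that some class has at least $d/L^{18}$ flexible blocks, we obtain
\begin{equation}\label{eq:F}
\Pp(\{N(f)=m\}\cap\mathcal F)\le CL^{18}(1-\rho)^{-b/2}d^{-1/2}.
\end{equation}

\smallskip
\noindent\emph{Step 3: a criterion for flexibility.} After a shift of its indices, $F_W$ is a random sum of order $d'$. Call $W$ \emph{locally regular} if $F_W$ is regular as such a sum. Call $W$ \emph{rich} if $N(f;T_W)\ge z$. We claim that on $\G$ every shielded, locally regular and rich block is flexible.

Indeed, $T_W\subset[t^-,t^+]$. By (R3) and \eqref{eq:ladder}, on $T_W$ we have $[f]\ge d^3v_k$ for all $k\notin W^+$, and hence $[f-F_W]<[f]$. By Lemma~\ref{lem:stab}, $F_W$ has at least $z-2=10H'Z'$ zeros in $T_W$. At each of them a maximal term of $F_W$ has its index in $W$. Lemma~\ref{lem:run}, applied to $F_W$ with order $d'$, proves the claim.

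\smallskip
\noindent\emph{Step 4: counting the flexible blocks.} Let $\mathcal E$ be the event that at most $d/L^8$ blocks fail to be locally regular. Each block fails with probability at most $(d')^{-10}$, and these events are independent for blocks whose positions differ by at least $\nu$. The number of failures thus has mean at most $d/(2L^8)$ and variance at most $2\nu d$. By Chebyshev's inequality, $\Pp(\mathcal E^c)\le CL^{25}/d$.

Assume that $\G$ and $\mathcal E$ hold and that $N(f)=m$. The intervals $T_W$ cover $\R$, and by \eqref{eq:TA} each contains at most $(b+1)Z=O(L^6)$ zeros. We bound the number of zeros in those $T_W$ to which Step~3 does not apply.

There are at most $2d/b$ blocks, so those that are not rich account for at most $2dz/b\le m/2$ zeros. Those that are not locally regular account for $O(d/L^2)$ zeros.

For the unshielded blocks, group consecutive blocks into at most $2d/h$ segments of at most $h$ indices. If a segment contains at most $4H+2$ indices of the full ladder, it accounts for at most $(4H+3)Z$ zeros by \eqref{eq:TA}. Otherwise, let $k_i$ and $k_j$ be its $(2H+1)$th ladder index from the left and from the right. The blocks of the segment that do not lie strictly between $k_i$ and $k_j$ form two intervals. By \eqref{eq:TA} they account for at most $2(2H+b+2)Z$ zeros.

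By (R1), all but at most $2q$ of the remaining blocks $W$ of the segment have $w_k\le2M$ at both $t_i$ and $t_j$, for every $k\in W$. For such a block,
\[
w_k(t_{j+1})\le2v_{k_j}(t_{j+1})\le M(t_{j+1})\qquad(k\in W).
\]
So the ladder with indices $k_{j+1},\dots,k_{j+2H}$ satisfies (i). In the same way $k_{i-2H},\dots,k_{i-1}$ gives (ii), and $W$ is shielded. The unshielded blocks of one segment therefore account for $O(HZ+qbZ)=O(L^7)$ zeros. Over all segments this gives $O(d/L^2)$ zeros.

Since $m>d/L$, at least $m/4$ zeros remain. By Step~3 there are at least $cm/L^6\ge d/L^8$ flexible blocks. Some class contains at least $d/L^{18}$ of them, so $\mathcal F$ holds. Together with \eqref{eq:F} this gives
\[
\Pp(N(f)=m)\le CL^{18}(1-\rho)^{-b/2}d^{-1/2}+d^{-8}+CL^{25}/d .
\]
Since $b\le C(d/m)(\log\log d)^6$, the upper bound in \eqref{eq:main} follows.
\end{proof}

\section{Further discussions and future research}\label{sec:disc}
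We have shown that under \eqref{eq:H} the Descartes estimate stops being sharp at $m=d/(\log d)^{1+o(1)}$, and that under symmetry it stops being sharp much earlier. The following questions remain open.

\textit{The exact location of the transition.} The exponents in \eqref{eq:main} differ by a factor of order $(\log\log d)^6$. It comes from the number of zeros required in Lemma~\ref{lem:run}. We expect that it can be removed, but we have not proved this.

\textit{An estimate that does not involve $d$.} Theorem~\ref{th:3} improves on $p_m\le\frac12$ only when $m$ exceeds a constant multiple of $(\log d)^6$. Does $p_m\le C/\sqrt m$ hold for all independent symmetric coefficients?

\textit{Identically distributed coefficients.} Our upper bounds apply to i.i.d.\ coefficients, but among our examples only that of Theorem~\ref{th:1}(b) is i.i.d. We do not know whether its range $m+1\le2\log d/\log\log d$ is asymptotically optimal.

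\end{document}
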